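\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\tnu}{\widetilde\nu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}

\title{Learning Detector Error Models with\\ Multidirected Edges of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector error model describes the syndromes of a quantum error correcting code by independent hidden faults, each of which flips a set of detectors. We show that these sets and their probabilities can be learned from syndrome data with no list of candidates and no bound on the size of the sets. Following an idea of Liu, Robeva and Wang~\cite{LRW}, we detect hidden common causes through higher order cumulants. Suppose that each of $n$ detectors is affected by at most $D$ faults and fires with probability at most $(1-\rho)/2$. Then cumulants of order $s=\lfloor\log_2D\rfloor+2$ determine the model, and lower orders do not. Our algorithm estimates every fault probability to within $\eps$, without false positives, from $N=D^{O(\log\log D)}\rho^{-2s}\eps^{-2}\log n$ samples in time $n^2ND^{O(\log\log D)}$. For $D$ not a power of two and $\rho$ bounded away from one, we prove that this sample size is optimal up to the factor $D^{O(\log\log D)}$.
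\end{abstract}

\noindent{\small Keywords: detector error models, hidden variables, multidirected edges, higher order cumulants, structure learning.\\
MSC2020 Subject Classification: 62H22, 68Q32, 81P73.}

\section{Introduction}

The decoder of a quantum error correcting code needs to know which faults occur in the device and how often. We study how to learn this from the syndromes that the device produces. The observed variables are bits $X_1,\ldots,X_n$, called \emph{detectors}. In a \emph{detector error model (DEM)}~\cite{Gidney,BKY} they satisfy
\begin{equation}\label{eq:model}
X_i=\sum_{h\in\cH:\ i\in h}\xi_h\pmod 2,
\end{equation}
where $\cH$ is a family of sets of detectors and the faults $\xi_h$ are independent hidden bits. Each fault is a hidden common cause of the detectors that it flips. In the language of graphical models, $\cH$ is a set of \emph{multidirected edges}.

As an example, compare
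\[
\cH=\{\{1,2\},\{1,3\},\{2,3\}\}\qquad\text{and}\qquad \cH'=\{\{1\},\{2\},\{3\},\{1,2,3\}\},
\]
with all faults equally likely. Any two detectors have the same joint law in both models, but only $\cH'$ has a cause common to all three. Liu, Robeva and Wang~\cite{LRW} meet this ambiguity in real linear non-Gaussian models. They resolve it by noting that, once the directed effects are removed, a joint cumulant is generically nonzero exactly when its variables share a hidden cause. This follows from the multi-trek rule~\cite{RS}. We use the same principle over the field with two elements.

The estimation of DEMs from correlations goes back to Spitz et al.~\cite{Spitz}, who treat edges of size at most two. Remm et al.~\cite{Remm} and Blume-Kohout and Young~\cite{BKY} give exact formulas for edges of any size. The latter also consider the search for a sparse unknown $\cH$, and leave the statistical analysis to future work. Sample complexity bounds are available when the possible faults are specified in advance~\cite{Xiao,Zheng}. For unknown $\cH$, Ye and Zhang~\cite{YZ} list the cliques of the pair correlation graph up to a prescribed size, together with all of their subsets, and prune this list from the top down. They point to two obstacles: the list grows exponentially with the edge size, and statistical errors cascade from large edges to small ones. Schwartzman-Nowik et al.~\cite{SN} keep the list short by considering only combinations of two known faults. These search methods are evaluated numerically. To our knowledge, it has been open whether an unknown DEM can be learned at a cost that does not grow with the size of its edges.

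Results on neighbouring problems do not answer this question. Lewis, Tang and Wright~\cite{LTW} learn the structure of Lindbladians whose terms act on boundedly many qubits. Ivashkov et al.~\cite{Ivashkov} allow arbitrary terms, but use short evolution times chosen by the experimenter. A syndrome record comes at a fixed noise level, and may contain a number of faults proportional to $n$. In population recovery one learns a distribution with $D$ atoms on the cube from noisy samples. The dependence on $D$ was reduced from $D^{O(\log D)}$~\cite{WY} to $D^{O(\log\log D)}$~\cite{LZ} and then to a polynomial~\cite{DST}. There the noise consists of independent flips at a known rate. Here the noise that hides one fault consists of the other faults, so it is correlated and unknown.

We answer the question affirmatively. The relevant parameters are the \emph{degree} $D$, which bounds the number of edges at one detector, and a number $\rho>0$ such that no detector fires with probability above $(1-\rho)/2$. With $s=\lfloor\log_2D\rfloor+2$, our algorithm learns all fault probabilities to within $\eps$ from
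\[
D^{O(\log\log D)}\,\rho^{-2s}\,\eps^{-2}\log n
\]
samples. It never examines more than $s$ detectors jointly, even to find an edge of size $n/2$. It needs no genericity assumption and no lower bound on the nonzero probabilities. For fixed $\rho$, the running time is polynomial in $n$ and $1/\eps$ for all $D\le n^{O(1/\log\log n)}$. The order $s$ and the dependence on $\eps$ and $n$ are optimal, and so is the exponent of $\rho$ when $D$ is not a power of two. We obtain a bound that is polynomial in $D$ when the firing probabilities are at most $D^{-\Omega(1)}$, but not in general.

Section~\ref{sec:2} introduces the model and its cumulants. Section~\ref{sec:3} describes the algorithm and proves its guarantees, and Section~\ref{sec:4} contains the lower bounds. Section~\ref{sec:5} discusses an application and the remaining gaps.

\section{Background}\label{sec:2}

We first define the model, and then translate its cumulants into information about a sparse measure on the cube.

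\subsection{Detector error models}

\begin{definition}
A \emph{DEM} on $V=\{1,\ldots,n\}$ consists of a family $\cH$ of distinct nonempty subsets of $V$, called \emph{edges}, and numbers $p_h\in(0,1/2)$ for $h\in\cH$. The vector $X$ is given by~\eqref{eq:model} with independent $\xi_h\sim\mathrm{Bernoulli}(p_h)$. We put $p_h=0$ for $h\notin\cH$. The class $\cM(n,D,\rho)$ consists of the DEMs in which every $i\in V$ lies in at most $D$ edges and satisfies $\mathbb P(X_i=1)\le(1-\rho)/2$.
\end{definition}

Faults that flip the same set can be merged into one, so requiring distinct edges loses nothing. Throughout, $n,D\ge2$ are integers, $0<\rho\le 1$, and
\[
\ell=\lfloor\log_2D\rfloor,\qquad s=\ell+2,\qquad k=\max\{D,16\},\qquad \Gamma=k^{\ln\ln k}.
\]
The expression $D^{O(\log\log D)}$ stands for $\Gamma^{O(1)}$. Implied constants are absolute unless we say otherwise. Running times count operations on real numbers, including logarithms and exponentials.

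\subsection{Cumulants and common causes}

The \emph{attenuation} of an edge is $a_h=-\ln(1-2p_h)\ge2p_h$. For $U\subseteq V$ write $\chi_U(x)=(-1)^{\sum_{i\in U}x_i}$, and let $\varphi(U)=\mathbb E\chi_U(X)$ and $\omega(U)=-\ln\varphi(U)$. Since the faults are independent,
\begin{equation}\label{eq:omega}
\omega(U)=\sum_{h:\ |h\cap U|\text{ odd}}a_h.
\end{equation}
In particular $\omega(U)\le\sum_{i\in U}\omega(\{i\})$, so every model in $\cM(n,D,\rho)$ satisfies
\begin{equation}\label{eq:rho}
\varphi(U)\ge\rho^{|U|}.
\end{equation}

An ordinary joint cumulant is a mixed derivative of the logarithm of the characteristic function. Over $\mathbb F_2$ we take mixed differences.

\begin{definition}
The \emph{cumulant} of a nonempty set $S\subseteq V$ is
\[
\kappa(S)=2^{1-|S|}\sum_{U\subseteq S}(-1)^{|U|+1}\omega(U).
\]
Its \emph{order} is $|S|$.
\end{definition}

The next identity is known; see~\cite{BKY,Remm} and~\cite[Section 2.1]{YZ} for equivalent forms. It is the binary version of the test in~\cite{LRW}. A real version is used for network tomography in~\cite{Smith}.

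\begin{lemma}\label{lem:rule}
We have $\kappa(S)=\sum_{h\supseteq S}a_h$. Thus $\kappa(S)\neq0$ if and only if some edge contains $S$.
\end{lemma}

\begin{proof}
Substitute $\mathbf 1[|h\cap U|\text{ odd}]=(1-(-1)^{|h\cap U|})/2$ into~\eqref{eq:omega}. Since $\sum_{U\subseteq S}(-1)^{|U|}=0$, the coefficient of $a_h$ in $\kappa(S)$ is $2^{-|S|}\sum_{U\subseteq S}(-1)^{|U\setminus h|}$. This is one if $S\subseteq h$ and zero otherwise.
\end{proof}

\subsection{Local measures and subcubes}

For $i\in V$, let $\nu_i$ be the measure on $\{0,1\}^{V\setminus\{i\}}$ that puts mass $a_h$ on the indicator vector of $h\setminus\{i\}$, for each edge $h\ni i$. It is nonnegative and has at most $D$ atoms. Learning the DEM amounts to learning these measures.

A \emph{subcube} $C$ is obtained by fixing the values of some coordinates. The number of fixed coordinates is $\codim C$, and the others are \emph{free}. A free coordinate $b$ divides $C$ into halves $C_{b=0}$ and $C_{b=1}$.

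\begin{definition}
Let $A,\eta>0$. An \emph{$(A,\eta)$-oracle} for a measure $\nu$ assigns to each subcube $C$ with $\codim C\le A$ a number $\tnu(C)$ with $|\tnu(C)-\nu(C)|\le\eta$.
\end{definition}

\begin{lemma}\label{lem:first}
Suppose $|\widehat\omega(U)-\omega(U)|\le\zeta$ for all $|U|\le s$. Then $\widehat\omega$ provides an $(\ell+1,4D\zeta)$-oracle for each $\nu_i$, at a cost of $D^{O(1)}$ operations and evaluations of $\widehat\omega$ per call.
\end{lemma}

\begin{proof}
Let $C$ fix the coordinates in $S$ to one and those in $T$ to zero, where $|S|+|T|\le\ell+1$. By Lemma~\ref{lem:rule} and inclusion--exclusion,
\[
\nu_i(C)=\sum_{W\subseteq T}(-1)^{|W|}\kappa(S\cup W\cup\{i\}).
\]
There are at most $2^{\ell+1}\le2D$ summands, each of order at most $s$. Replacing $\omega$ by $\widehat\omega$ changes each by at most $2\zeta$.
\end{proof}

\section{Main Result}\label{sec:3}

The atoms of $\nu_i$ can be separated by a decision tree of depth less than $D$, so they are easy to find with an oracle for codimension $D$. Computing such an oracle as in Lemma~\ref{lem:first} would take cumulants of order $D+1$, and time and samples exponential in $D$. We instead start at codimension $\ell+1$ and enlarge the codimension in stages. After an initial step, each stage passes from $A^{3/4}$ to $A$ and loses only a polynomial factor in accuracy.

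Put $A_*=(20\ln k)^4$ and $A_t=k^{(3/4)^t}$, and let $L\ge 0$ be the first index with $A_L\le A_*$. For a target accuracy $\eps\in(0,1)$, set
\begin{equation}\label{eq:param}
B=4A_L^{\ell+1}k^{11L},\qquad \zeta=\frac{\eps}{12D^2B}.
\end{equation}
Both $L$ and $\ln A_*$ are $O(\ln\ln k)$, and $\ell+1=O(\ln k)$. Hence $B=\Gamma^{O(1)}$.

\begin{algorithm}[H]
\caption{Learn a detector error model}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: $D$, $\eps$, and estimates $\widehat\omega(U)$ for $|U|\le s$, evaluated on demand.
\FORALL{$i\in V$}
\STATE Form the oracle for $\nu_i$ of Lemma~\ref{lem:first}, with $\zeta$ as in~\eqref{eq:param}.
\STATE Extend it to codimension $A_L$ by Lemma~\ref{lem:base}, and then successively to $A_{L-1},\ldots,A_0$ by Algorithm~\ref{alg:2}. Call the final oracle $\tnu$.
\STATE Starting from the whole cube, split a leaf $C$ along a free coordinate whenever both halves have $\tnu>\eps/(3D)$. Stop when no leaf can be split.
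\FORALL{leaves $C$ with $\tnu(C)>\eps$}
\STATE For each free coordinate choose a half of $C$ with $\tnu\le\eps/(3D)$. Let $z_C$ be the point of $C$ outside all the chosen halves.
\STATE Report $h=\{i\}\cup\{b:(z_C)_b=1\}$ with $\widehat p_h=(1-e^{-\tnu(C)})/2$, unless $h$ was reported earlier.
\ENDFOR
\ENDFOR
\STATE Output: the reported edges $\widehat\cH$ and the values $\widehat p_h$, with $\widehat p_h=0$ for $h\notin\widehat\cH$.
\end{algorithmic}
\end{algorithm}

In the next two subsections, $\nu$ is any nonnegative measure with at most $D$ atoms. To estimate the mass of a subcube whose set of fixed coordinates is $J$, we project $\nu$ onto $J$ and complement coordinates so that the subcube becomes the point $0$. This does not increase the number of atoms, and an oracle for the original measure gives one with the same parameters for the new measure. We therefore assume that $\nu$ lives on $\{0,1\}^J$, where $J$ is ordered and $|J|\le A$, and that we want $\nu(\{0\})$.

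\subsection{Expansions with a measurable remainder}

For a subcube $C$ and a set $F$ of its free coordinates, let $C[F]$ be the set of points of $C$ that vanish on $F$. Write $F_{<b}=\{b'\in F:b'<b\}$. Then
\begin{align}
\nu(C[F])&=\nu\big(C_{b=0}[F\setminus\{b\}]\big)\qquad\text{for any }b\in F,\label{eq:fix}\\
\nu(C[F])&=\nu(C)-\sum_{b\in F}\nu\big(C_{b=1}[F_{<b}]\big).\label{eq:expand}
\end{align}
The second identity sorts the points of $C\setminus C[F]$ by their first nonzero coordinate in $F$.

We choose between the two identities according to how often each coordinate is nonzero in a guide set $Z$. Branching by frequency is a familiar device, used for example in~\cite{FK}. The shortening of inclusion--exclusion formulas for a known set of points is studied in~\cite{Goaoc}.

\begin{definition}
Let $Z\subseteq\{0,1\}^J$ and $0<\theta\le1/2$. The \emph{expansion tree} of $(Z,\theta)$ has root $(\{0,1\}^J,J)$. A node $(C,F)$ is treated by the first rule that applies.
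\begin{enumerate}
\item[(i)] If $Z\cap C=\emptyset$, the node is a \emph{remainder} and has no children.
\item[(ii)] If some $b\in F$ has $|Z\cap C_{b=1}|\ge\theta|Z\cap C|$, take the first such $b$. The only child is $(C_{b=0},F\setminus\{b\})$.
\item[(iii)] Otherwise the node is a \emph{term}, with children $(C_{b=1},F_{<b})$ for $b\in F$.
\end{enumerate}
Let $\cT$ and $\cR$ be the lists of the subcubes $C$ at the terms and at the remainders. For $C\in\cT$, let $t(C)$ be the number of terms strictly above it.
\end{definition}

\begin{lemma}\label{lem:tree}
Suppose $A\ge2$ and $|Z|\le m$, where $m\ge1$.
\begin{enumerate}
\item[(a)] Every nonnegative $\nu$, whatever its support, satisfies
\[
\Big|\nu(\{0\})-\sum_{C\in\cT}(-1)^{t(C)}\nu(C)\Big|\le\sum_{C\in\cR}\nu(C).
\]
\item[(b)] Every node that is not a remainder satisfies $m(1-\theta)^{\codim C}\ge1$.
\item[(c)] We have $|\cT|+|\cR|\le2A^{j+1}$, where $j=\lfloor\ln m/\ln(1/\theta)\rfloor$.
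\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply~\eqref{eq:fix} at the nodes of type (ii) and~\eqref{eq:expand} at the terms. At the remainders use $0\le\nu(C[F])\le\nu(C)$.

Passing to a child raises the codimension by one. It multiplies $|Z\cap C|$ by at most $1-\theta$ under rule (ii), and by at most $\theta\le1-\theta$ under rule (iii). This proves (b).

It also shows that a node meeting $Z$ has at most $j$ terms strictly above it, so any node has at most $j+1$. A term has at most $A$ children, and each child leads through a chain of nodes of type (ii) to exactly one term or remainder. Hence at most $A^t$ terms and remainders have exactly $t$ terms strictly above them. Summing over $0\le t\le j+1$ gives (c).
\end{proof}

If $Z$ is the support of $\nu$, the right side of (a) vanishes. We do not know the support. However, that right side can be estimated with the oracle, so we can check whether a proposed expansion is accurate. For small $A$ we simply search for the best one.

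\begin{lemma}\label{lem:base}
Let $A\ge2$. From an $(\ell+1,\eta)$-oracle one can construct an $(A,4A^{\ell+1}\eta)$-oracle, using $(2A)^{O(\ell+1)}$ operations and calls per answer.
\end{lemma}

\begin{proof}
For pairs $(C,F)$ with $\codim C\le\ell+1$ we recursively compute a value $v(C,F)$ and an error bound $u(C,F)$. The choice $(v,u)=(0,\tnu(C)+\eta)$ is always allowed. If $\codim C\le\ell$, we also allow the result computed for $(C_{b=0},F\setminus\{b\})$, for each $b\in F$, and the choice
\[
v=\tnu(C)-\sum_{b\in F}v(C_{b=1},F_{<b}),\qquad u=\eta+\sum_{b\in F}u(C_{b=1},F_{<b}).
\]
We keep a choice with the smallest $u$. By~\eqref{eq:fix}, \eqref{eq:expand} and induction, $|v(C,F)-\nu(C[F])|\le u(C,F)$. Started at $(\{0,1\}^J,J)$, the recursion has depth at most $\ell+1$ and branching at most $2A$. This gives the cost.

To bound $u$ at the root, consider the expansion tree of $(\operatorname{supp}\nu,1/2)$, with $m=D$. By Lemma~\ref{lem:tree}(b), its nodes other than remainders have codimension at most $\ell$, so all of its steps are among the allowed choices. At a remainder $\nu(C)=0$, and so $\tnu(C)+\eta\le2\eta$. By induction, $u$ at any node of this tree is at most $2\eta$ times the number of terms and remainders in its subtree. Lemma~\ref{lem:tree}(c), with $j=\ell$, completes the proof.
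\end{proof}

\subsection{Finding an expansion when the edges are unknown}

For large $A$ this search is too expensive. It is natural to discover atoms one at a time and use them as the guide $Z$. The difficulty is that the expansion magnifies the effect of light atoms that are still missing. Locating those requires more accuracy, at which yet lighter atoms matter.

We avoid this regress by not asking the points of $Z$ to be atoms. Let $\mathrm{Maj}(\nu)$ be the set of coordinatewise majorities of three atoms of $\nu$, with repetitions allowed. It has at most $k^3$ points. We show that one of them can be found in any subcube of noticeable mass after fixing only about $\sqrt A\ln k$ further coordinates.

\begin{lemma}\label{lem:witness}
Let $4\le A\le k$, and let $C$ be a subcube. Suppose we have an oracle of accuracy $\eta$ for codimension $\codim C+16\sqrt A\ln k+1$, and that $\tnu(C)>64k\sqrt A\,\eta$. Then a point of $C\cap\mathrm{Maj}(\nu)$ can be found with at most $6k^2$ calls and $k^{O(1)}$ operations.
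\end{lemma}

\begin{proof}
Put $\theta=A^{-1/2}$ and $\sigma=\tnu(C)/(4k)$, so that $\eta\le\theta\sigma/16$. Call a subcube $C'$ \emph{active} if $\tnu(C')\ge\sigma$. Starting from $C$, split an active leaf $C'$ along a free coordinate whenever both halves have estimated mass at least $\theta\tnu(C')/4$. Stop when this is no longer possible.

Let $C'$ be active and put $v=\tnu(C')$. Then $\eta\le\theta v/16\le v/32$, so $\frac{31}{32}v\le\nu(C')\le\frac{33}{32}v$. If $C'$ is split, each half has true mass at least
\[
\theta v/4-\eta\ge3\theta v/16\ge\theta\nu(C')/8.
\]
Each half therefore has positive mass, and mass at most $(1-\theta/8)\nu(C')$.

An active subcube has mass at least $\sigma/2$, whereas $\nu(C)\le8k\sigma$. Its depth $d$ below $C$ thus satisfies $e^{-\theta d/8}\ge1/(16k)$, which gives
\[
d\le8\sqrt A\ln(16k)\le16\sqrt A\ln k.
\]
By induction on the depth, all calls stay within the range of the oracle. The leaves are disjoint and have positive mass, so there are at most $k$ of them. The tree has fewer than $2k$ nodes, and each needs at most $2A+1\le3k$ calls.

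Some leaf has mass at least $\nu(C)/k\ge3\sigma$, so there is an active leaf. Take any active leaf $C^*$ and put $v=\tnu(C^*)$. Since $C^*$ was not split, each free coordinate has a half of estimated mass less than $\theta v/4$. The true mass of that half is at most $5\theta v/16\le\theta\nu(C^*)/2$. Return the point $z\in C^*$ that lies outside all of these halves.

Draw three independent points from $\nu$ restricted to $C^*$ and normalized. At a given coordinate each of them differs from $z$ with probability at most $\theta/2$, so their majority differs from $z$ there with probability at most $3\theta^2/4$. The probability that this happens at some coordinate is at most $3A\theta^2/4<1$. Hence $z$ is the majority of some three atoms.
\end{proof}

We now improve the guide set until every remainder is light.

\begin{algorithm}[H]
\caption{Enlarge the codimension}\label{alg:2}
\begin{algorithmic}[1]
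\STATE Input: a $(20\sqrt A\ln k,\eta)$-oracle for a measure $\nu$ on $\{0,1\}^J$, where $|J|\le A$.
\STATE Set $Z=\emptyset$.
\LOOP
\STATE Compute the lists $\cT$ and $\cR$ of the expansion tree of $(Z,A^{-1/2})$.
\IF{some $C\in\cR$ has $\tnu(C)>64k\sqrt A\,\eta$}
\STATE Find a point of $C\cap\mathrm{Maj}(\nu)$ by Lemma~\ref{lem:witness} and add it to $Z$.
\ELSE
\STATE Return $\sum_{C\in\cT}(-1)^{t(C)}\tnu(C)$ as the estimate of $\nu(\{0\})$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
Let $4\le A\le k$. Algorithm~\ref{alg:2} turns a $(20\sqrt A\ln k,\eta)$-oracle into an $(A,k^{11}\eta)$-oracle, using at most $k^{11}$ calls and $k^{O(1)}$ operations per answer.
\end{lemma}

\begin{proof}
We show by induction that $Z\subseteq\mathrm{Maj}(\nu)$. While this holds, Lemma~\ref{lem:tree} applies with $m=k^3$ and $\theta=A^{-1/2}$. By part (b), every node has codimension at most $3\sqrt A\ln k+1$. Lemma~\ref{lem:witness} then needs codimension at most $19\sqrt A\ln k+2\le20\sqrt A\ln k$. So it applies, and the added point lies in $\mathrm{Maj}(\nu)$.

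The added point is new, because it lies in a remainder and remainders are disjoint from $Z$. The loop therefore runs at most $k^3+1$ times. In Lemma~\ref{lem:tree}(c) we have $A^j\le m^2=k^6$, so $|\cT|+|\cR|\le2k^7$. The number of calls is at most $(k^3+1)(2k^7+6k^2)\le k^{11}$. Each tree has depth at most $A$ and at most $2k^7$ leaves, so it is built in $k^{O(1)}$ operations.

When the loop stops, every remainder has true mass at most $65k\sqrt A\,\eta$, and every term is known to within $\eta$. By Lemma~\ref{lem:tree}(a), the error is at most $2k^7\cdot65k^{3/2}\eta$. This is at most $k^{11}\eta$, since $k\ge16$.
\end{proof}

\subsection{Theoretical results}

Our first statement is deterministic, and includes the case of population moments.

\begin{theorem}\label{thm:det}
Consider a DEM of degree at most $D$, and let $\eps\in(0,1)$. Suppose $|\widehat\omega(U)-\omega(U)|\le\zeta$ for all $|U|\le s$, where $\zeta=\eps/\Gamma^{O(1)}$ is given by~\eqref{eq:param}. Then Algorithm~\ref{alg:1} uses $n^2\Gamma^{O(1)}$ operations and evaluations of $\widehat\omega$, and its output satisfies
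\begin{equation}\label{eq:goal}
\widehat\cH\subseteq\cH\qquad\text{and}\qquad|\widehat p_h-p_h|\le\eps\quad\text{for every nonempty }h\subseteq V.
\end{equation}
In particular, two DEMs of degree at most $D$ with the same marginals on all sets of at most $s$ detectors are equal.
\end{theorem}

\begin{proof}
Fix $i$ and write $\nu=\nu_i$. We have $A_L\ge2$, so Lemmas~\ref{lem:first} and~\ref{lem:base} give an oracle for codimension $A_L$ with accuracy $4A_L^{\ell+1}\cdot4D\zeta$. For $t<L$ we have $A_*<A_t\le k$, and therefore
\[
20\sqrt{A_t}\ln k\le A_t^{3/4}=A_{t+1}.
\]
Lemma~\ref{lem:stage} thus applies for $t=L-1,\ldots,0$. The result is a $(k,\eta)$-oracle with $\eta=4DB\zeta=\eps/(3D)$. One call to it costs $k^{O(L+1)}(2A_L)^{O(\ell+1)}=\Gamma^{O(1)}$.

Whenever Algorithm~\ref{alg:1} splits a leaf, both halves have positive true mass. Its tree has at most $D$ leaves and depth at most $D-1$, so every call has codimension at most $D\le k$. There are $O(nD)$ calls for each $i$, which gives the running time.

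Let $C$ be any final leaf, and define $z_C$ as in the algorithm. Every other point of $C$ lies in one of the chosen halves, and so has mass at most $2\eta$. Since there are at most $D$ atoms,
\[
|\tnu(C)-\nu(\{z_C\})|\le\eta+2D\eta\le\eps.
\]
If $\tnu(C)>\eps$, then $z_C$ is an atom. The reported set is then a true edge, and its attenuation is estimated to within $\eps$. The map $a\mapsto(1-e^{-a})/2$ is $\frac12$-Lipschitz on $[0,\infty)$, so $|\widehat p_h-p_h|\le\eps/2$.

Every atom that does not arise in this way has mass at most $2\eps$. If an edge $h$ is never reported, we apply this at any $i\in h$ and obtain $p_h\le a_h/2\le\eps$. This proves~\eqref{eq:goal}. For the last assertion, take $\widehat\omega=\omega$ and let $\eps\to0$.
\end{proof}

Given independent samples $X^{(1)},\ldots,X^{(N)}$, we use
\[
\widehat\varphi(U)=\frac1N\sum_{t=1}^N\chi_U(X^{(t)}),\qquad\widehat\omega(U)=-\ln\widehat\varphi(U).
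\]
The algorithm reports failure if it meets a nonpositive $\widehat\varphi(U)$, leaves the range of an oracle, or exceeds the operation count of Theorem~\ref{thm:det}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\eps,\delta\in(0,1)$, and draw
\[
N\ge\Gamma^{c_0}\rho^{-2s}\eps^{-2}\ln(n/\delta)
\]
samples from a model in $\cM(n,D,\rho)$. Then Algorithm~\ref{alg:1} runs in time $n^2N\Gamma^{O(1)}$ and satisfies~\eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
There are at most $n^s$ nonempty sets $U$ with $|U|\le s$. By Hoeffding's inequality, all of them satisfy $|\widehat\varphi(U)-\varphi(U)|\le\zeta\rho^s/2$, except with probability at most
\[
2n^s\exp\big(-N\zeta^2\rho^{2s}/8\big).
\]
This is at most $\delta$ if $c_0$ is large enough. On the good event,~\eqref{eq:rho} shows that $\varphi(U)$ and $\widehat\varphi(U)$ are both at least $\rho^s/2$, and hence $|\widehat\omega(U)-\omega(U)|\le\zeta$. The bound holds for all $U$ at once, so the adaptive choice of queries does no harm. Now apply Theorem~\ref{thm:det}, noting that one evaluation of $\widehat\omega$ costs $O(sN)$.
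\end{proof}

If every edge has $p_h>\eps$, then~\eqref{eq:goal} gives $\widehat\cH=\cH$. Without that assumption, we can take $\eps=\gamma/(nD)$. There are at most $nD$ edges, so coupling the faults one by one shows that the learned law of $X$ is within total variation distance $\gamma$ of the true one.

When the detectors fire rarely, fewer stages are needed.

\begin{theorem}\label{thm:low}
Let $0<c\le1$ and $\rho\ge\exp(-k^{-c})$, and put $\Gamma_c=k^{\ln(3/c)}$. On $\cM(n,D,\rho)$, a randomized algorithm achieves~\eqref{eq:goal} with probability at least $1-\delta$ from $\Gamma_c^{O(1)}\eps^{-2}\ln(n/\delta)$ samples. Its running time is polynomial in $n$, $\Gamma_c$, $1/\eps$ and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
If $k^c<A_*$, then $\ln\ln k=O(\ln(3/c))$. Since $\rho^{-2s}\le e^{2s}=k^{O(1)}$, Theorem~\ref{thm:main} suffices in this case.

Otherwise let $L'$ be the first index with $A_{L'}\le k^c$, so that $L'\le L$ and $L'=O(\ln(3/c))$. By the proof of Theorem~\ref{thm:det}, we only need a $(k^c,\eta)$-oracle for each $\nu_i$, with $\eta=\eps/(3Dk^{11L'})$. These oracles receive at most $q=n^2\Gamma_c^{O(1)}$ calls in total.

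By~\eqref{eq:omega}, $\int\chi_U\,d\nu_i=\omega(U\cup\{i\})-\omega(U)$ whenever $i\notin U$. So if $C$ fixes the coordinates in $J$ to the values $x$, then
\[
\nu_i(C)=2^{-|J|}\sum_{U\subseteq J}\chi_U(x)\big(\omega(U\cup\{i\})-\omega(U)\big).
\]
For $|J|\le k^c$, the sets here have size at most $2k^c$, and $\varphi\ge e^{-2}$ on all sets of that size. As in Theorem~\ref{thm:main}, $O(k\eta^{-2}\ln(n/\delta))$ samples give $|\widehat\omega-\omega|\le\eta/4$ on all of them with probability at least $1-\delta/2$. Replacing $\omega$ by $\widehat\omega$ then changes the average by at most $\eta/2$, and the summands are at most $3$ in absolute value.

For each new call, estimate the average from $O(\eta^{-2}\ln(q/\delta))$ fresh uniformly random sets $U\subseteq J$, and store the answer. By Hoeffding's inequality, all of these estimates have a further error of at most $\eta/2$ with probability at least $1-\delta/2$.
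\end{proof}

\section{Optimality Results}\label{sec:4}

Both lower bounds extend the example in the introduction. The comparison of even and odd sets is the standard extremal example for null designs~\cite{FP}, and also appears in the study of mixtures of subcubes~\cite{CM}.

Let $R$ be a set of $r\ge2$ detectors and let $a>0$. The \emph{even model} gives attenuation $a$ to each nonempty even subset of $R$, and the \emph{odd model} gives attenuation $a$ to each odd subset. Both have degree $2^{r-2}$. If $\emptyset\ne U\subsetneq R$, the linear map $h\mapsto(|h|,|h\cap U|)\bmod2$ from $\mathbb F_2^R$ to $\mathbb F_2^2$ is onto, so its fibres have size $2^{r-2}$. By~\eqref{eq:omega},
\begin{equation}\label{eq:parity}
\begin{gathered}
\omega_{\rm even}(U)=\omega_{\rm odd}(U)=2^{r-2}a\qquad(\emptyset\ne U\subsetneq R),\\
\omega_{\rm even}(R)=0,\qquad\omega_{\rm odd}(R)=2^{r-1}a.
\end{gathered}
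\end{equation}

\subsection{The order of the cumulants}

\begin{theorem}\label{thm:order}
If $n\ge s$ and $\rho<1$, then $\cM(n,D,\rho)$ contains two different models with the same marginals on every set of $s-1$ detectors.
\end{theorem}

\begin{proof}
Take the even and odd models with $r=s$, and let the other detectors lie in no edge. Their degree is $2^\ell\le D$, and they belong to the class if $a$ is small enough. By~\eqref{eq:parity} they have the same $\varphi(U)$ for all $|U|<s$. These values determine the marginals in question.
\end{proof}

\subsection{The number of samples}

\begin{theorem}\label{thm:lower}
Let $r=\lceil\log_2D\rceil+1$, $n\ge8r$ and $\rho<1$, and suppose $0<8D\eps\le\min\{1,\frac12\ln(1/\rho)\}$. If an estimator uses $N$ samples and achieves $\max_h|\widehat p_h-p_h|\le\eps$ with probability at least $2/3$ on every model in $\cM(n,D,\rho)$, then
\[
N\ge\frac{(1-\sqrt\rho)^r}{48(4D)^5}\;\rho^{-2r}\,\eps^{-2}\,\ln\lfloor n/r\rfloor.
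\]
\end{theorem}

\begin{proof}
Put $a=8\eps$ and $\beta=\ln(1/\rho)-Da$, so that $e^{-\beta}\le\min\{e\rho,\sqrt\rho\}$. Add $\beta$ to the attenuation of every singleton in the even and odd models on $R$, and call the resulting laws $P$ and $Q$. Their degrees are at most $2^{r-2}+1\le D$. In both, $\omega(\{i\})=\beta+2^{r-2}a\le\ln(1/\rho)$ for every $i\in R$.

By~\eqref{eq:parity}, the characteristic functions of $P$ and $Q$ differ only at $U=R$. The difference there is
\[
\Delta=e^{-\beta r}\big(1-e^{-2^{r-1}a}\big)\le4\eps(2e\rho)^r.
\]
Fourier inversion gives $|P(x)-Q(x)|=2^{-r}\Delta$ for every $x$. Under $P$, the singletons flip the detectors independently with probability $(1-e^{-\beta})/2$. Conditioning on the other faults shows that $P(x)\ge2^{-r}(1-\sqrt\rho)^r$. Using $4e^2<32$ and $2^r\le4D$, we obtain
\[
\mathrm{KL}(Q\|P)\le\sum_x\frac{(P(x)-Q(x))^2}{P(x)}\le\frac{\Delta^2}{(1-\sqrt\rho)^r}\le\frac{16(4D)^5\eps^2\rho^{2r}}{(1-\sqrt\rho)^r}.
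\]

Now take $M=\lfloor n/r\rfloor\ge8$ disjoint blocks of $r$ detectors. For $1\le t\le M$, model $t$ uses $Q$ on block $t$ and $P$ on the other blocks, and has no further edges. All of these models lie in $\cM(n,D,\rho)$. A two-element subset of block $t$ has probability zero in model $t$, and probability $(1-e^{-a})/2>2\eps$ in every other model. The estimator therefore identifies $t$ with probability at least $2/3$.

Let $t$ be uniformly random, and let $I$ be the mutual information between $t$ and the samples. Comparing each model with the one that uses $P$ on all blocks gives $I\le N\,\mathrm{KL}(Q\|P)$. Fano's inequality gives $I\ge\frac23\ln M-\ln2\ge\frac13\ln M$. Together these prove the bound.
\end{proof}

If $D$ is not a power of two, then $r=s$. If also $\rho\le\rho_0$ for a fixed $\rho_0<1$, then $(1-\sqrt\rho)^r\ge D^{-O(1)}$, with a constant depending on $\rho_0$. For $n$ and $\eps$ as in Theorem~\ref{thm:lower}, the minimax sample size $N^*$ thus satisfies
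\[
D^{-O(1)}\ \le\ \frac{N^*}{\rho^{-2s}\,\eps^{-2}\ln n}\ \le\ D^{O(\log\log D)}.
\]
For each fixed such $D$, this determines $N^*$ up to a constant factor.

\section{Further Discussion}\label{sec:5}

We have shown that the cost of learning a detector error model is controlled by the number of faults that meet at a detector, however many detectors each fault flips.

The same holds for sparse Pauli--Lindblad channels~\cite{vdB}. Such a channel applies each Pauli operator $P$ in some list independently with probability $(1-e^{-2\lambda_P})/2$. Applying it to halves of ideal Bell pairs and measuring in the Bell basis gives a sample from a DEM with two detectors per qubit. Suppose each qubit is acted on by at most $D$ operators in the list, with total rate at most $\Lambda$. Then Theorem~\ref{thm:main} applies with $\rho=e^{-2\Lambda}$. The list and the rates can therefore be learned from one fixed channel, with no locality assumption and no access to shorter evolution times.

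Two gaps remain between our bounds. We do not know whether the factor $D^{O(\log\log D)}$ can be made polynomial in $D$ at a constant noise level. When $D$ is a power of two, the exponents of $\rho$ in Theorems~\ref{thm:main} and~\ref{thm:lower} also differ by two.

Finally, our constants are large, and we have not tested the algorithm numerically. It learns which detectors each fault flips. Assigning a logical effect to a newly found fault is a separate problem, considered in~\cite{SN}.

\end{document}
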